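# ON THE SHARPNESS OF THE RATE ESTIMATES FOR A CLASS OF VARIABLE METRIC METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the restricted Broyden methods, which include BFGS and DFP, with the step size given by one quadratic interpolation. Let $e_j$ be the error after $j$ steps in $n\ge2$ variables. Ritter proved that $e_{j+n}/e_j^2\to0$, and that $e_{j+1}=O(e_je_{j-n})$ if the search directions are uniformly linearly independent. We show that, for this step size, both results are sharp on one fixed uniformly convex quartic polynomial and on every function $C^3$-close to it. For suitable initial points and matrices, the first quotient tends to zero arbitrarily slowly along a subsequence. For others, the directions are uniformly independent and the second bound is attained at $n-1$ out of every $n$ steps.

AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: Variable metric method, order of convergence, lower bound, quadratic interpolation.

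## SIGNIFICANCE AND EXPLANATION

An error estimate for a minimization algorithm leaves open whether a finer analysis would guarantee faster convergence, at least for simple functions such as polynomials. For a standard class of algorithms with an interpolating step size, we show that two classical estimates already describe the worst case on a single polynomial of degree four. The slow behavior is produced entirely by the choice of the starting point and the starting matrix.

## 1. Introduction

A variable metric method for minimizing a function $F$ of $n$ variables generates points $x_j$ and matrices $H_j$. These approximate a minimizer $z$ and the inverse of the positive definite Hessian matrix $G$ at $z$. We ask how far the classical estimates for $e_j=\|x_j-z\|$ and $\|H_j-G^{-1}\|$ can be improved.

Burmeister [1] proved $e_{j+n}=O(e_j^2)$ for the DFP method with the optimal step size. Stoer [8] obtained a local version for the restricted Broyden methods with approximate line searches. Schuller [7] gave a one-step estimate for the BFGS method when any $n$ consecutive search directions are uniformly linearly independent.

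Ritter [6] treated all restricted Broyden methods with a step size obtained from one quadratic interpolation. He assumed a Lipschitz condition on the Hessian at $z$, superlinear convergence, and bounds on $H_j$ and $H_j^{-1}$. Under Schuller's independence condition his Theorem 1 gives

$$e_{j+1}=O(e_je_{j-n}),\qquad \|H_{j+1}-G^{-1}\|=O(e_{j-n}).\tag{1.1}$$

Without that condition his Theorem 2 gives

$$e_{j+n}/e_j^2\to0.\tag{1.2}$$

His Theorem 3 assumes instead a lower bound on the rate and shortens both delays in (1.1) by one. In particular it gives

$$e_{j+1}=O(e_je_{j-n+1}).\tag{1.3}$$

The closest results in the opposite direction concern the optimal step size. Powell [5] discussed estimates of the type (1.3) and asked for the least Q-order. Yuan [10] constructed examples with Q-orders arbitrarily close to one, and Liu, Li and Wen [3] attained the order one with a $C^\infty$ function; see also [4]. Xu and Hu [9] disproved (1.3) for $n=3$. Their theorem asserts neither uniform independence nor that (1.1) is attained. In [3] and [9] the function is fitted to prescribed iterates. It differs from a quadratic by a term which is flat at $z$, so it is not analytic. We know of no earlier proof that (1.1) or (1.2) is sharp.

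We use Ritter's step size throughout and fix the function in advance. For each $n\ge2$ it may be any member of a $C^3$-open set which contains a uniformly convex quartic polynomial. Only $x_0$ and $H_0$ are chosen.

We first show that blocks of $n-1$ slow steps, separated by any prescribed positive numbers of quadratically convergent steps, can be realized (Theorem 1). The shortest separations give a run with uniformly independent directions which attains both bounds in (1.1). Thus the gap between (1.1) and (1.3) is real (Theorem 2). Long separations give runs on which the convergence in (1.2) is arbitrarily slow along a subsequence, and on which (1.1) fails for every finite delay (Theorem 3).

Following a very fast step by a slow one is an idea of [10] and [3]. An uncorrected eigenvalue of the matrix causes the slow step in [9]. Our Lemma 3 finds the leading terms of quantities that Ritter bounds in his Lemmas 2 to 4. The topological argument uses Holsztyński's universal mappings [2], chained in the manner of covering relations [11].

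## 2. The methods and a class of objective functions

Let $n\ge2$. Transposition is indicated by a prime, and norms are Euclidean or spectral. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $x\parallel v$ if $x$ is a nonzero multiple of $v$.

With $g_j=\nabla F(x_j)$ and $H_0$ symmetric and positive definite, the methods of [6] are

$$s_j=H_jg_j,\qquad \sigma_j=\frac{g_j's_j}{2\,(F(x_j-s_j)-F(x_j)+g_j's_j)},\qquad x_{j+1}=x_j-\sigma_js_j,\tag{2.1}$$

$$H_{j+1}=M_jH_jM_j'+\frac{p_jp_j'}{d_j'p_j}-\vartheta_j\,(M_jH_jd_j)(M_jH_jd_j)',\tag{2.2}$$

where

$$p_j=\frac{s_j}{\|s_j\|},\quad d_j=\frac{g_j-g_{j+1}}{\|\sigma_js_j\|},\quad M_j=I-\frac{p_jd_j'}{d_j'p_j},\quad \vartheta_j=\frac{\beta_2}{\beta_1d_j'p_j+\beta_2d_j'H_jd_j}.$$

Formula (2.2) is a rearrangement of (2.4) in [6] and satisfies $H_{j+1}d_j=p_j$. The choice $\beta_2=0$ is the BFGS method and $\beta_1=0$ is the DFP method.

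The methods commute with the substitution $x\mapsto G^{1/2}(x-z)$, $H\mapsto G^{1/2}HG^{1/2}$. We therefore normalize $z=0$, $G=I$ and $F(z)=0$.

**Assumption 1**

i) $\beta_1\beta_2\ge0$ and $\beta_1+\beta_2\ne0$.

ii) $F$ is of class $C^3$ near $0$, and $F(x)=\frac12\|x\|^2+\phi(x)+o(\|x\|^3)$ with a cubic form $\phi$.

When discussing one step we omit the index $j$ and write $+$ for $j+1$. Put

$$u=x/e,\qquad E=H-I,\qquad P=I-pp',\qquad \kappa=p'Ep,\qquad y=PEp.$$

Then

$$Ep=\kappa p+y,\qquad E=PEP+\kappa pp'+py'+yp'.\tag{2.3}$$

**Lemma 1**

Under Assumption 1, if $x\neq0$ and $e+\|E\|$ is small, the step is defined and depends continuously on $(x,H)$. As $e+\|E\|\to0$,

i) $s=x+o(e)$, $e_+=o(e)$, and $1-\sigma=\sigma\kappa+O(\|y\|^2+e)$;

ii) $p'x_+=e^2(\phi(u)+o(1))$ and $E_+p=-e(\nabla\phi(u)+o(1))$;

iii) $E_+=PEP-\vartheta yy'+O(e)$ with $\vartheta=O(1)$;

iv) $s_+=-\theta ey+O(e^2)$ with a scalar $\theta=1+o(1)$.

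*Proof.* We have $g=x+e^2(\nabla\phi(u)+o(1))$, and hence $s=Hx+O(e^2)=x+o(e)$. Since $\nabla\phi(u)'u=3\phi(u)$,

$$g's=x's+e^3(3\phi(u)+o(1)),$$

$$2(F(x-s)-F(x)+g's)=\|s\|^2+e^3(4\phi(u)+o(1)).$$

Thus $\sigma=1+o(1)$, $e_+=o(e)$, and

$$s'x_+=x's-\sigma\|s\|^2=e^3(\phi(u)+o(1)).$$

It follows that $d=p+e(\nabla\phi(u)+o(1))$. So all denominators are nonzero, $\vartheta$ is bounded, $M=P+O(e)$, and $MHd=y+O(e)$. Substitution in (2.2) gives iii). The identity $E_+p=H_+(p-d)$ completes ii).

Now multiply $s=H(\sigma s+x_+)+O(e^2)$ by $P$ and by $p'$. Using $p'x_+=O(e^2)$ we get

$$(I+PEP)x_+=-\sigma\|s\|y+O(e^2),\qquad \|s\|=\sigma\|s\|(1+\kappa)+y'x_++O(e^2).$$

These relations complete i). The first also gives iv), because by iii)

$$s_+=(I+PEP)x_+-\vartheta(y'x_+)y+O(e^2).\qquad\square$$

For every unit vector $v$, part iii) implies

$$E_+v=PEv-(p'v+\vartheta y'v)\,y+O(e).\tag{2.4}$$

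Next we introduce the orthonormal bases which will approximate $n$ consecutive search directions. For $\zeta\in\mathbb R^{n-1}$ let $\hat\zeta\in\mathbb R^n$ be obtained by appending the component $1$. Given an orthogonal matrix $W=(w_1,\dots,w_n)$, let $Q(W,\zeta)=(q_1,\dots,q_n)$ be the Gram–Schmidt orthonormalization of $W\hat\zeta,w_1,\dots,w_{n-1}$. With $f_k=\sum_{i\ge k}\hat\zeta_iw_i$ we have

$$\operatorname{span}(q_1,\dots,q_k)=\operatorname{span}(w_1,\dots,w_{k-1},f_k),\qquad q_{k+1}\parallel w_k-\zeta_kf_k/\|f_k\|^2.\tag{2.5}$$

If no component of $\zeta$ vanishes, it follows that

$$c_k:=w_n'q_k\ne0,\qquad q_k'f_k\ne0,\qquad w_k'f_k\ne0,\qquad w_k'q_{k+1}\ne0,\tag{2.6}$$

the last for $k<n$. Define

$$R_i=c_i\phi(q_i)+\sum_{\nu=i+1}^nc_\nu\nabla\phi(q_i)'q_\nu,\qquad r_\phi(W,\zeta)=\frac{(R_1,\dots,R_{n-1})'}{R_n}\quad\text{if }R_n\neq0.\tag{2.7}$$

Since $\phi$ is odd, changing the sign of any $q_k$ leaves the $R_i$ unchanged.

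Choose $a\in\mathbb R^n$ with $\|a\|^2=n+\eta$, $\eta>0$, and put

$$\phi_0(x)=(a'x)^3-(a'x)\|x\|^2,\qquad \chi(W)=\big((a'w_2)^2,\dots,(a'w_n)^2\big).$$

Call $W$ *oriented* if all $a'w_i$ are positive. Two oriented matrices with the same $\chi$ differ by an orthogonal map which fixes $a$ and therefore preserves $\phi_0$. Let $X$ be the box of all $(\xi_2,\dots,\xi_n)$ with

$$\Big|\xi_i-1-\frac{\eta^2}2\Big|\le\frac{n+1-i}{4n}\,\eta^2,\qquad i=2,\dots,n,\tag{2.8}$$

and let $X_\varepsilon$ be its closed $\varepsilon$-neighborhood. The following lemma recovers $\chi(W)$ and $\zeta$ from prescribed values of $\chi(Q)$ and $r_{\phi_0}$.

**Lemma 2**

For every sufficiently small $\eta>0$ there are $\varepsilon>0$ and a continuous one-to-one map

$$\Psi:X_\varepsilon\times\{r\in\mathbb R^{n-1}:\|r\|\le\varepsilon\}\to X\times\mathbb R^{n-1}$$

with these properties.

i) If $Q$ is orthogonal and $\chi(Q)\in X_\varepsilon$, then $|a'q_i|>1$, and hence $\phi_0(q_i)\ne0$, for all $i$.

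ii) If $W$ is oriented and $(\chi(W),\zeta)=\Psi(\xi,r)$, then no component of $\zeta$ vanishes, $\chi(Q(W,\zeta))=\xi$, and $r_{\phi_0}(W,\zeta)=r$.

*Proof.* Write $\alpha_i=a'q_i$. If $\chi(Q)\in X$, then

$$\alpha_1^2=1+\eta+O(\eta^2),\qquad \eta^2/4\le\alpha_i^2-1\le3\eta^2/4\quad(i\ge2).\tag{2.9}$$

This gives i) when first $\eta$ and then $\varepsilon$ are taken small.

Given $(\xi,r)$, choose an oriented $Q$ with $\chi(Q)=\xi$. For $\phi_0$ the expressions (2.7) are

$$R_i=(\alpha_i^2-1)\alpha_ic_i+(3\alpha_i^2-1)\sum_{\nu>i}\alpha_\nu c_\nu .$$

Let $c$ solve the nonsingular triangular system $R=\hat r$, and suppose for the moment that no $c_i$ vanishes. Let $v_i$ be the unit vector in the direction of $c_1q_1+\dots+c_iq_i$. For $i<n$ let $w_i$ be a unit vector in the plane of $v_i$ and $q_{i+1}$ which is orthogonal to $v_{i+1}$. Let $w_n=\pm v_n$.

By induction, $w_1,\dots,w_i,v_{i+1}$ is an orthonormal basis of $\operatorname{span}(q_1,\dots,q_{i+1})$. For $i<n$ the vector $w_i$ has nonzero components along $v_i$ and $q_{i+1}$, because $v_{i+1}$ has. Hence $q_1\parallel W\hat\zeta$ for a vector $\zeta$ without zero components, and $Q(W,\zeta)$ equals $Q$ up to the signs of its columns. Since $Q'w_n\parallel c$, we have $r_{\phi_0}(W,\zeta)=r$.

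If moreover $\chi(W)\in X$, we choose the signs so that $W$ is oriented and set $\Psi(\xi,r)=(\chi(W),\zeta)$. This value does not depend on the choice of $Q$ and is continuous in $(\xi,r)$. It satisfies ii), which makes $\Psi$ one-to-one. By compactness it remains only to check, for $\xi\in X$ and $r=0$, that no $c_i$ vanishes and that $\chi(W)$ is in the interior of $X$.

Put $\mu_i=(1-\alpha_i^2)/(2\alpha_i^2)<0$. Let $S_0=1$, $S_n=0$, and $S_i=\mu_1\cdots\mu_i$ for $0<i<n$. The nonzero numbers $c_i=(S_{i-1}-S_i)/\alpha_i$ give

$$R_i=(\alpha_i^2-1)S_{i-1}+2\alpha_i^2S_i=0,\qquad i<n.$$

They therefore form the required solution, up to an irrelevant factor. By (2.9), $\mu_1=-\eta/2+O(\eta^2)$ and $S_i=O(\eta^3)$ for $i\ge2$. Using $\alpha_1^{-2}=1+2\mu_1$ we obtain, for $i\ge2$,

$$(a'v_i)^2=\frac{(1-S_i)^2}{c_1^2+\dots+c_i^2}=\frac{1+O(\eta^3)}{(1-\mu_1)^2(1+2\mu_1)+\mu_1^2}=1+\frac{\eta^2}2+O(\eta^3).$$

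Consequently $(a'w_n)^2=1+\eta^2/2+O(\eta^3)$, and for $2\le i<n$,

$$(a'w_i)^2=\alpha_{i+1}^2+(a'v_i)^2-(a'v_{i+1})^2=\xi_{i+1}+O(\eta^3).$$

Thus $\chi(W)$ satisfies (2.8) with a margin of at least $\eta^2/(4n)-O(\eta^3)>0$. $\square$

Fix such $\eta$, $\varepsilon$ and $\Psi$. Let $\mathcal C_\Psi$ be the image of $\Psi$, and let $\mathcal K$ be the compact set of pairs $(W,\zeta)$ with $W$ oriented and $(\chi(W),\zeta)\in\mathcal C_\Psi$.

**Assumption 2**

The form $\phi$ vanishes at no column of an orthogonal matrix $Q$ with $\chi(Q)\in X_\varepsilon$, and $\|r_\phi-r_{\phi_0}\|<\varepsilon/3$ on $\mathcal K$.

**Remark**

By compactness, Assumption 2 defines an open set of cubic forms containing $\phi_0$. It is satisfied by the polynomial

$$F(x)=\tfrac12\|x\|^2+(a'x)^3-(a'x)\|x\|^2+9\|a\|^6\|x\|^4.\tag{2.10}$$

The Hessian of $\phi_0$ has norm at most $6(\|a\|^3+\|a\|)\|x\|\le9t$, where $t=\|a\|^3\|x\|$. So the eigenvalues of the Hessian of (2.10) are at least $1-9t+36t^2\ge7/16$, and $F$ is uniformly convex. After normalization, every function sufficiently close to (2.10) in the $C^3$ norm on a ball about $0$ also satisfies Assumption 2.

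## 3. Attainable rates of superlinear convergence

Assumptions 1 and 2 are in force in this section. Constants in the lemmas depend only on $F$, $\beta_1$, $\beta_2$ and the fixed objects just introduced.

We call a pair $(x,H)$ with $x\ne0$ *$\delta$-graded*, with respect to an orthogonal matrix $W$ and numbers $\lambda_1,\dots,\lambda_{n-1}$, if

$$|\lambda_1|\le\delta^2,\qquad|\lambda_{i+1}|\le\delta|\lambda_i|\quad(i\le n-2),\qquad e+\Big\|E-\sum_{i<n}\lambda_iw_iw_i'\Big\|\le\delta|\lambda_{n-1}|.\tag{3.1}$$

The next lemma describes a block of $n$ steps from such a pair. Its points are numbered $x_1,\dots,x_{n+1}$.

**Lemma 3**

Let $(W,\zeta)\in\mathcal K$, $Q=Q(W,\zeta)$ and $x_1\parallel W\hat\zeta$. Let $(x_1,H_1)$ be $\delta$-graded with respect to $W$ and the $\lambda_i$. For small $\delta$ the next $n$ steps are defined. With suitable signs of the $q_k$, the following statements hold uniformly as $\delta\to0$.

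i) $p_k=q_k+o(1)$ for $k\le n$. For $k<n$, $\ e_{k+1}\asymp|\lambda_k|e_k$ and $|\kappa_{k+1}|\asymp|\lambda_k|$.

ii) $c_n\,p_i'x_{n+1}=e_ie_n(R_i+o(1))$ for $i\le n$.

iii) The eigenvalues $\lambda_1^+,\dots,\lambda_n^+$ of $E_{n+1}$, ordered by decreasing modulus, satisfy $|\lambda_i^+|\asymp e_i$. The unit eigenvectors satisfy $w_i^+=\pm q_i+o(1)$.

*Proof.* Put $\rho_k=e_{k+1}/e_k$ and $\lambda_n=\delta\lambda_{n-1}$, so that $e_1+\|E_1w_n\|\le|\lambda_n|$. Let $R_{ik}$ be $R_i$ with the sum in (2.7) stopped at $\nu=k$. The numbers (2.6) and $\phi(q_i)$ are bounded away from zero on $\mathcal K$. By Lemma 1, $e_k+\|E_k\|=O(|\lambda_1|)$ within the block, so that lemma applies at every nonzero $x_k$.

We use induction on $k\le n$. Suppose that $x_i\neq0$ and $p_i=q_i+o(1)$ for $i\le k$. Suppose also that, for $i<k$, we have $\rho_i\asymp|\lambda_i|$ and

$$c_{k-1}\,p_i'x_k=e_ie_{k-1}(R_{i,k-1}+o(1)),\tag{3.2}$$

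$$E_kp_i=-e_i\Big(I-\sum_{i<\nu<k}q_\nu q_\nu'\Big)\nabla\phi(q_i)+o(e_i).\tag{3.3}$$

These hypotheses hold for $k=1$. By Lemma 1 iv),

$$y_i=-(1+o(1))\rho_i\,p_{i+1}+O(e_i),\qquad i<k,\tag{3.4}$$

where the term $o(1)$ is a scalar.

Let $\Pi$ be the projection onto the orthogonal complement of $p_1,\dots,p_k$. From (2.3), (3.4) and Lemma 1 iii) we get $\Pi E_i=\Pi E_1+O(e_1)$ for $i\le k$. Hence

$$\Pi E_1p_i=O(e_1)\quad(i<k),\qquad \Pi E_1p_k=\Pi y_k+O(e_1).$$

Suppose $k<n$. Take a unit vector $v\in\operatorname{span}(p_1,\dots,p_k)$ orthogonal to $w_1,\dots,w_{k-1}$. By (2.5), $v=\pm f_k/\|f_k\|+o(1)$. By (3.1), $E_1v=\lambda_k((w_k'v)w_k+o(1))$. Expanding $v$ in the $p_i$ gives

$$\Pi E_1v=(q_k'v+o(1))\Pi y_k+O(e_1).$$

Also $\Pi w_k=(w_k'q_{k+1})q_{k+1}+o(1)$. In view of (2.6),

$$\Pi y_k=\lambda_k(b_kq_{k+1}+o(1))\quad\text{with }|b_k|\asymp1.\tag{3.5}$$

For $k=n$ we have $\Pi y_k=0$ instead.

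For $k=1$, $y_k=\Pi y_k$. For $k\ge2$ we must estimate the remaining part of $y_k$. Relations (2.4) and (3.4) give

$$E_{i+1}w_n=P_iE_iw_n+(c_i+o(1))\rho_i\,p_{i+1}+O(e_i),\qquad i<k,$$

again with a scalar $o(1)$. Successively we find $P_iE_iw_n=O(|\lambda_n|)$, and then $p_k'E_kw_n=(c_{k-1}+o(1))\rho_{k-1}$. By (2.3) this means

$$(c_k+o(1))\kappa_k=(c_{k-1}+o(1))\rho_{k-1}+O(\|y_k\|).\tag{3.6}$$

For $i<k$ we have

$$p_i's_k=p_i'x_k+(E_kp_i)'x_k+O(e_k^2),\tag{3.7}$$

so that $p_i'p_k=O(e_i/\rho_{k-1})$. Therefore

$$p_i'y_k=p_k'E_kp_i-\kappa_k\,p_i'p_k=O\big(e_i+e_i\|y_k\|/\rho_{k-1}\big).$$

Since $e_i=o(\rho_{k-1})$ and $p_k'y_k=0$, it follows that $y_k=\Pi y_k+O(e_1)+o(\|y_k\|)$. Thus

$$y_k=O(|\lambda_k|)=o(\rho_{k-1}),\qquad p_i'y_k=O(e_i).\tag{3.8}$$

By (3.6) and Lemma 1 i), both $\kappa_k$ and $1-\sigma_k$ equal $\rho_{k-1}(c_{k-1}/c_k+o(1))$. This proves the assertion about $\kappa_k$.

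For $k<n$ we now know that (3.5) holds with $y_k$ in place of $\Pi y_k$. Lemma 1 iv) gives $x_{k+1}\ne0$, $\rho_k\asymp|\lambda_k|$ and, after a choice of sign, $p_{k+1}=q_{k+1}+o(1)$.

It remains to advance (3.2) and (3.3) to $k+1$, including the case $k=n$. For $i=k$ this is Lemma 1 ii). For $i<k$, (3.7) yields

$$\begin{aligned}p_i'x_{k+1}&=(1-\sigma_k)p_i'x_k-\sigma_k(E_kp_i)'x_k+O(e_k^2)\\&=e_ie_k\big(R_{i,k-1}/c_k+\nabla\phi(q_i)'q_k+o(1)\big),\end{aligned}$$

while (2.4) and (3.8) yield $E_{k+1}p_i=P_kE_kp_i+o(e_i)$. The induction is complete, and i) and ii) follow.

From (3.3) with $k=n+1$,

$$E_{n+1}p_i=O(e_i),\qquad p_i'E_{n+1}p_i=-e_i(3\phi(q_i)+o(1)).$$

The symmetric matrix with entries $p_i'E_{n+1}p_k/\sqrt{e_ie_k}$ therefore differs by $o(1)$ from $\operatorname{diag}(-3\phi(q_i))$. Hence $|\det E_{n+1}|\asymp e_1\cdots e_n$. The minimax principle for singular values, applied to $\operatorname{span}(p_i,\dots,p_n)$, gives $|\lambda_i^+|=O(e_i)$. Together these imply $|\lambda_i^+|\asymp e_i$.

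Finally $\lambda_i^+\,p_k'w_i^+=O(e_k)$, so $q_k'w_i^+=o(1)$ for $k>i$. An orthogonal matrix which is triangular up to $o(1)$ is diagonal up to $o(1)$. This proves iii). $\square$

To repeat such blocks indefinitely we follow a whole family of runs and retain enough freedom after each block. A *family* is a nonempty compact metric space $D$ with initial pairs $(x_0,H_0)$ depending continuously on $t\in D$. A *cell* is a set homeomorphic to a closed ball. By Lemma 2, $\mathcal C_\Psi$ is a cell.

Let an orthogonal matrix $W$ and the point $x_j\ne0$ depend continuously on $t\in D$. We say that $(W,x_j)$ is *free over* a cell $\mathcal C\subset\mathbb R^{n-1}\times\mathbb R^{n-1}$ if, for every continuous map $(\xi_*,\zeta_*):D\to\mathcal C$, there is a $t$ at which

$$\chi(W)=\xi_*,\qquad x_j\parallel W\hat\zeta_*.$$

Suppose this holds and $\mathcal C_1\subset\mathcal C$ is a cell. To *restrict to $\mathcal C_1$* means to keep only those $t$ at which $x_j\parallel W\hat\zeta$ with $(\chi(W),\zeta)\in\mathcal C_1$. They form a nonempty compact set on which $\zeta$ is continuous. On this set $(W,x_j)$ is free over $\mathcal C_1$. Indeed, a continuous map from it into $\mathcal C_1$ extends to $D$ by Tietze's theorem, and the resulting point $t$ belongs to the set.

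Fix a closed ball $B$ centered at $0$ with $\mathcal C_\Psi\subset X\times B$. We call a family *$\delta$-prepared at $j$* if its first $j$ steps are defined and continuous, and there are continuous $W(t)$ and $\lambda_i(t)$ such that

- $W$ is oriented and $\chi(W)\in X$;
- $(x_j,H_j)$ is $\delta$-graded with respect to $W$ and the $\lambda_i$;
- $(W,x_j)$ is free over $X\times B$.

The interpolation step leaves the residual $p'x_+\approx e^2\phi(u)$ along the search direction. This allows any number of steps nearly along $w_n$, during which the errors $\lambda_i$ remain uncorrected.

**Lemma 4**

There is a constant $C_1\ge1$ such that the following holds for small $\delta$. If a family is $\delta$-prepared at $m$ and $l\ge m$, then some subfamily is $C_1\delta$-prepared at $l$, with the same $W$ and $\lambda_i$. On this subfamily $(x_j,H_j)$ is $C_1\delta$-graded and $e_{j+1}\asymp e_j^2$ for $m\le j<l$. The constants do not depend on $m$ or $l$.

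*Proof.* Choose a ball $B_0\subset B$ centered at $0$ so small that, whenever $\chi(W)\in X$, the unit vectors $u\parallel W\hat\zeta$ with $\zeta\in B_0$ have the following properties. The values $|\phi(u)|$ have a positive lower bound; $|u'W\hat\zeta_*|\ge3/4$ for all $\zeta_*\in B$; and the inner product of any two such $u$ has modulus at least $3/4$.

Consider one step of a family which is $\delta_0$-prepared at $j$, where $\delta_0$ is a small constant. Restrict to $X\times B_0$. By Lemma 1,

$$|p'x_+|\asymp e^2,\qquad e_+\le e/2,\qquad |p'W\hat\zeta_*|\ge1/2\quad(\zeta_*\in B).\tag{3.9}$$

Let $(\xi_*,\zeta_*)$ be a continuous map into $X\times B$. Put

$$v=W\hat\zeta_*,\quad \tau=\frac{p'x_+}{p'v}=O(e^2),\quad T=(I_{n-1},-\zeta)W',\quad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1}).$$

The kernel of $T$ is spanned by $x$. Since $x_+=(1-\sigma)x-\sigma Ex+O(e^2)$, (3.1) gives

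$$T(x_+-\tau v)=-\sigma(w_n'x)\big(\Lambda\zeta+O(\delta_0|\lambda_{n-1}|)\big).$$

The continuous function

$$\Gamma=\zeta+\frac{\Lambda^{-1}T(x_+-\tau v)}{\sigma\,w_n'x}$$

is therefore $O(\delta_0)$, and has values in $B_0$ if $\delta_0$ is small.

By freeness there is a $t$ with $\chi(W)=\xi_*$ and $\zeta=\Gamma$. At this $t$ the vector $x_+-\tau v$ is a multiple of $x$ and is orthogonal to $p$, so it is zero. Hence $(W,x_+)$ is free over $X\times B$.

Restrict to $X\times B$ at the index $j+1$. Then (3.9) gives $e_+\asymp e^2$, and Lemma 1 iv) gives $y=O(e)$. Consequently

$$Ep=\kappa p+O(e),\qquad E_+=E-\kappa pp'+O(e).\tag{3.10}$$

Repeat this construction for $j=m,m+1,\dots$. For $j=m$, multiplying the first relation in (3.10) by $w_n'$ gives $\kappa_m=O(\delta|\lambda_{n-1}|)$. For $j>m$, multiply it by $p_{j-1}'$. Since $|p_{j-1}'p_j|\ge1/2$ and $E_jp_{j-1}=O(e_{j-1})$, we get $\kappa_j=O(e_{j-1})$. The errors decrease at least geometrically, so

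$$\|E_{j+1}-E_m\|\le C\delta|\lambda_{n-1}|$$

with $C$ independent of $j$. Take $C_1=1+C$. If $C_1\delta\le\delta_0$, the construction can be continued up to $l$. $\square$

**Lemma 5**

For small $\delta$, a family which is $C_1\delta$-prepared at $l$ has a subfamily which is $\delta$-prepared at $l+n$. On it Lemma 3 applies, with $C_1\delta$ for $\delta$, to the block beginning at $x_l$. The new $w_i$ and $\lambda_i$ are the $w_i^+$ and $\lambda_i^+$ of that lemma, and $e_{l+n}\asymp e_{l+n-1}^2$.

*Proof.* Restrict to $\mathcal C_\Psi$ and number the block as in Lemma 3. For small $\delta$ the eigenvalues $\lambda_i^+$ have distinct moduli. By Lemma 2 i), the eigenvectors can be signed so that $W^+=(w_1^+,\dots,w_n^+)$ is oriented. Then $W^+$ and the $\lambda_i^+$ are continuous in $t$, and

$$\|\chi(W^+)-\chi(Q)\|\le\varepsilon.$$

For $p_n'v\ne0$ define $h(v)\in\mathbb R^{n-1}$ by

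$$h_i(v)=\frac{e_n\,p_i'v}{e_i\,p_n'v}.$$

The $p_i$ form a basis, so $h(v)$ determines the line through $v$. Put $r=r_{\phi_0}(W,\zeta)$. Lemma 3 ii) and Assumption 2 give

$$|p_n'x_{n+1}|\asymp e_n^2,\qquad\|h(x_{n+1})-r\|\le\varepsilon/2.$$

Let $(\xi_*,\zeta_*)$ be a continuous map into $X\times B$, and let $v=W^+\hat\zeta_*$. Since $p_n=\pm w_n^++o(1)$, we have $|p_n'v|\ge1/2$. Since $e_n=o(e_i)$ for $i<n$, we also have $\|h(v)\|\le\varepsilon/2$. Thus

$$\Psi\big(\xi_*+\chi(Q)-\chi(W^+),\ h(v)+r-h(x_{n+1})\big)$$

is a continuous function of $t$ with values in $\mathcal C_\Psi$. At some $t$ it equals $(\chi(W),\zeta)$. By Lemma 2 ii), its two arguments are then $\chi(Q)$ and $r$. This says that $\chi(W^+)=\xi_*$ and $x_{n+1}\parallel v$. Hence $(W^+,x_{n+1})$ is free over $X\times B$.

After restriction to this cell, $e_{n+1}\asymp|p_n'x_{n+1}|\asymp e_n^2$. Finally, Lemma 3 gives

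$$|\lambda_1^+|=O(\delta^3),\qquad|\lambda_{i+1}^+|=O(\delta^2|\lambda_i^+|),\qquad e_{n+1}+|\lambda_n^+|=O(\delta^2|\lambda_{n-1}^+|).$$

For small $\delta$ these imply (3.1). $\square$

Alternating the last two lemmas, we can place the blocks wherever we wish.

**Theorem 1**

Let $n\ge2$ and let Assumptions 1 and 2 hold. Let $0=m_1<m_2<\cdots$ be integers with $m_{k+1}-m_k\ge n$. Every neighborhood of $(z,G^{-1})$ contains a pair $(x_0,H_0)$ for which the method (2.1), (2.2) does not terminate and has the following properties.

i) All $H_j$ are symmetric and positive definite, $H_j\to G^{-1}$, $x_j\to z$, and $e_{j+1}/e_j\to0$.

ii) If $j=m_k+i$ with $k\ge2$ and $0\le i\le n-2$, then, with a constant $c>0$,

$$e_{j+1}\asymp e_j\,e_{m_{k-1}+i},\qquad\|H_{j+1}-G^{-1}\|\ge c\,e_{m_{k-1}+i}.$$

iii) For all other $j\ge m_2$, $\ e_{j+1}\asymp e_j^2$.

iv) If $m_{k+1}-m_k=n$ for all $k$, then $|\det(p_{j-1},\dots,p_{j-n})|$ has a positive lower bound for $j\ge n$.

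*Proof.* Fix a small $\delta$ and let $D=X\times B$. Choose an oriented $W(\xi)$ with $\chi(W(\xi))=\xi$, continuous in $\xi\in X$. A fixed orthogonal matrix times a Householder matrix will do. For $t=(\xi,\zeta)$ put

$$\lambda_i=\delta^{i+1},\qquad H_0=I+\sum_{i<n}\lambda_iw_iw_i',\qquad x_0=\delta^{n+1}W\hat\zeta/\|\hat\zeta\|.$$

By Brouwer's fixed point theorem this family is $\delta$-prepared at $0$. Apply Lemma 5 from $m_k$ to $m_k+n$ and Lemma 4 from $m_k+n$ to $m_{k+1}$, for $k=1,2,\dots$. We obtain a decreasing sequence of nonempty compact sets. Choose $t$ in their intersection.

All pairs $(x_j,H_j)$ are within $O(\delta^2)$ of $(0,I)$. So $H_j$ is positive definite and $0<e_{j+1}\le e_j/2$. For $k\ge2$, the numbers $\lambda_i$ belonging to the $k$-th block satisfy

$$|\lambda_{i+1}|\asymp e_{m_{k-1}+i},\qquad0\le i\le n-2.$$

During that block and the steps of Lemma 4 preceding it, $\|E_j\|=O(|\lambda_1|)$. Hence $E_j\to0$, and Lemma 1 completes i). Part ii) follows from Lemma 3 i) and $\|E_{j+1}\|\ge|\kappa_{j+1}|$. Part iii) is contained in Lemmas 4 and 5.

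In case iv), Lemma 3 shows that any $n$ consecutive directions agree, up to signs and errors which are small with $\delta$, with vectors

$$w_{i+1},\dots,w_n,\ q_1,\dots,q_i,$$

where $1\le i\le n$, $Q=Q(W,\zeta)$ and $(W,\zeta)\in\mathcal K$. By (2.5) and $\hat\zeta_i\ne0$ these vectors span $\mathbb R^n$. Their determinant is bounded away from zero on the compact set $\mathcal K$. $\square$

By part i), these runs satisfy Assumption 1 of [6]. So (1.2) holds for all of them, and (1.1) holds in case iv). The choice $m_k=(k-1)n$ gives the first sharpness result at once.

**Theorem 2**

Let $n\ge2$ and let Assumptions 1 and 2 hold; for example, let $F$ be (2.10). The method (2.1), (2.2) has a superlinearly convergent run with $H_j\to G^{-1}$ in which any $n$ consecutive search directions are uniformly linearly independent and, for some $c>0$,

$$e_{j+1}\ge c\,e_je_{j-n},\qquad\|H_{j+1}-G^{-1}\|\ge c\,e_{j-n}$$

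for all $j\ge n$ such that $n$ does not divide $j+1$.

Thus $O$ cannot be replaced by $o$ in either part of (1.1). In particular, uniform independence does not imply (1.3). Widely separated blocks give the corresponding result for (1.2).

**Theorem 3**

Let $n\ge2$ and let Assumptions 1 and 2 hold; for example, let $F$ be (2.10). Let $\{\omega_j\}$ be any positive sequence tending to zero. The method (2.1), (2.2) has a nonterminating, superlinearly convergent run with $H_j\to G^{-1}$ such that, for infinitely many $j$,

$$\frac{e_{j+n}}{e_j^2}\ge\omega_j,\qquad\frac{e_{j+n}}{e_{j+1}}\ge\omega_j,\qquad\|H_{j+2}-G^{-1}\|\ge\omega_j.\tag{3.11}$$

The same run has R-order two, that is, $|\log e_j|^{1/j}\to2$.

*Proof.* Apply Theorem 1 with $m_k\ge m_{k-1}+n+k$ chosen so large that

$$\omega_{m_k-1}\le\exp(-4^{m_{k-1}}).$$

For large $j$ the quotient $\log e_{j+1}/\log e_j$ lies between $1$ and $2+o(1)$. It tends to $2$ outside a set of indices of density zero. This proves the last assertion, and it shows that $e_j\ge\exp(-3^j)$ for large $j$.

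Let $j=m_k-1$ and $m=m_{k-1}$, with $k$ large. Theorem 1 gives

$$e_{j+1}\asymp e_j^2,\qquad e_{j+n}\asymp e_{j+1}\prod_{i=0}^{n-2}e_{m+i},\qquad\|H_{j+2}-G^{-1}\|\ge c\,e_m.$$

Each left side in (3.11) is therefore at least a constant multiple of $\exp(-n3^{m+n})$. For large $k$ this exceeds $\exp(-4^m)\ge\omega_j$. $\square$

Take $\omega_j=1/(j+1)$. Since $e_j=O(2^{-j})$, a single run then violates each of the estimates

$$e_{j+n}=O(e_j^{2+\gamma}),\qquad e_{j+n-1}=O(e_j^{1+\gamma}),$$

$$e_{j+1}=O(e_je_{j-L}^{\gamma}),\qquad\|H_j-G^{-1}\|=O(e_{j-L}^\gamma)$$

for every $\gamma>0$ and every integer $L\ge0$. So neither the exponent nor the number of steps in (1.2) can be improved. Moreover, the additional hypotheses of Theorems 1 and 3 in [6] cannot be dropped at the price of a longer delay.

**Remark**

The initial pairs above are specially chosen, and the theorems make no claim about typical runs or about the optimal step size. The step size does matter. With optimal steps, $g_{j+1}'p_j=0$ and $d_j'p_{j+1}=0$. Since $d_j=p_j+O(e_j)$, consecutive directions are nearly orthogonal and $g_{j+2}'p_j=O(e_{j+1}e_j)$. For $n=2$ this yields $e_{j+2}=O(e_{j+1}e_j)$ on every run converging to $z$; compare [5]. Theorems 2 and 3 show that the interpolation step size (2.1) loses this estimate even on a quartic polynomial in two variables.
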